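\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Least Conservative Binomial Confidence Interval]
{The Least Conservative Binomial Confidence Interval with Guaranteed Coverage Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine how close to its nominal level the coverage probability of a binomial confidence interval can be. Among all intervals with guaranteed coverage whose limits are monotone in the number of successes, the least mean excess coverage is asymptotic to $\kappa N^{-3/4}$, where $N$ is the sample size and $\kappa$ is an explicit constant. This is of smaller order than the familiar $N^{-1/2}$ oscillation, and a closed-form interval attains it. Giving up the guarantee reduces the mean absolute error by a factor of exactly two. We also find the least worst-case excess, which is governed by the fractional part of $z\sqrt N$, where $z$ is the normal critical value. Without monotonicity every order $N^{-j}$ is attainable, and we identify the width that each order costs.
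\end{abstract}

\maketitle

\section{Classic Confidence Intervals}

A binomial confidence interval that never falls below its nominal level exceeds that level at almost every value of the parameter. For $k$ successes in $N$ trials and level $1-\delta$, Chen, Zhou and Aravena \cite{CZA} proved that the limits
\begin{equation}\label{cza}
\frac kN+\frac34\,\frac{1-\frac{2k}N\pm\sqrt{1+4\theta k(1-\frac kN)}}{1+\theta N},
\qquad \theta=\frac{9}{8\ln(2/\delta)},
\end{equation}
have guaranteed coverage. They found that only a small part of the permitted error probability is used, and they proposed other values of $\theta$ that bring the coverage near $1-\delta$ without a guarantee. This raises a question about all intervals: how much conservatism does a guarantee force, and how much accuracy can be gained by dropping it?

We answer this question with sharp constants for monotone intervals. Section 2 gives an explicit formula, and Section 3 proves that it is asymptotically optimal both in the mean and in the worst case. Section 4 finds the optimal order of accuracy when monotonicity is replaced by a bound on the width.

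Let $K$ be binomial with parameters $N$ and $p$, and write
\[
q=1-p,\qquad t=Np,\qquad \sigma=\sqrt{Npq},\qquad f_t(k)=\Pr\{K=k\}.
\]
We regard functions of $p$ also as functions of $t$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Fix $\delta\in(0,0.3]$ and define $z$ by $\Phi(z)=1-\delta/2$, so that $z>1$. Implied constants may depend on $\delta$ and on other quantities declared to be fixed, but not on $N$ or $p$.

An \emph{interval} is a family $[L(k),U(k)]\subset[0,1]$, $k=0,\dots,N$. Its \emph{acceptance set} and \emph{excess coverage} are
\[
A(p)=\{k:L(k)\le p\le U(k)\},\qquad \Delta=\Pr\{K\in A(p)\}-(1-\delta).
\]
Derivatives of $\Delta$ are taken with respect to $t$. The interval is \emph{rigorous} if $\Delta\ge0$ for all $p\in(0,1)$, and \emph{monotone} if $L$ and $U$ are nondecreasing. In suprema and upper bounds for $\Delta$ we disregard the finitely many points $L(k),U(k)$. Apart from these points, the $t$-axis splits into at most $2N+3$ maximal \emph{pieces} on which $A$ is constant. A \emph{window} is a set $[a,b]$ of consecutive integers in $\{0,\dots,N\}$. The nonempty acceptance sets of a monotone interval are windows whose two ends are nondecreasing in $p$.

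\subsection{Intervals with Guaranteed Coverage}

The Clopper--Pearson interval \cite{CP} controls each tail separately, and its excess coverage has order $N^{-1/2}$. Its width is analyzed in \cite{Thulin}. Sterne \cite{Sterne}, Crow \cite{Crow}, Blyth and Still \cite{BS} and Blaker \cite{Blaker} reduce the excess by allowing unequal tails; see \cite{SD} for a comparison. Chen \cite{Chen} computes the best tuning of \eqref{cza} that keeps the guarantee.

The closest precursor of our construction is Crow's rule, which takes a shortest acceptable window and moves it as far toward $N/2$ as the level permits. The formula of Section 2 is a closed-form counterpart of that rule. We know of no earlier asymptotic analysis of the coverage that such a rule produces, and of no earlier sharp lower bound over all monotone two-sided intervals.

\subsection{Approximate and Randomized Intervals}

Brown, Cai and DasGupta \cite{BCD1,BCD2} showed that the coverage of each of the standard approximate intervals oscillates with amplitude of order $N^{-1/2}$. Among monotone one-sided limits, the mid-$p$ limit has the least absolute coverage error \cite[Proposition 5]{GME}, and that error again has order $N^{-1/2}$. The oscillation can be removed or reduced by external randomization \cite{Stevens}, or by using the order of the observations \cite{Korn,DH}. All intervals in this paper depend on $K$ alone.

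\section{Rigorous Formula}

Put
\[
\kappa=\frac{2\,\Gamma(1/4)^2}{3\sqrt\pi}\,\sqrt z\,\phi(z),\qquad
\Lambda=\frac{(z^2+16)^2}{90\,z\phi(z)},\qquad
\mu=Np+\frac{z^2-3}{6}(1-2p).
\]
For $\delta=0.05$ we have $\kappa\approx0.40$ and $\Lambda\approx38$.

\begin{theorem}\label{formula}
For $p\le\frac12$ with $\sigma\ge\Lambda$, define
\begin{equation}\label{def}
\begin{gathered}
m=\Bigl\lceil 2z\sqrt{\sigma^2+\Lambda}\,\Bigr\rceil,\qquad
\rho=\sqrt{1+\frac{m^2}{4z^2}-\sigma^2-\Lambda},\qquad
c=\min\Bigl\{\mu+\rho,\frac N2\Bigr\},\\
b(p)=\Bigl\lfloor c+\frac{m-1}2\Bigr\rfloor,\qquad a(p)=b(p)-m+1.
\end{gathered}
\end{equation}
For $0\le p\le\frac12$ with $\sigma<\Lambda$, let $a(p)$ and $b(p)$ be the least and greatest $k$ accepted by \eqref{cza}. For $p>\frac12$, let $a(p)=N-b(1-p)$ and $b(p)=N-a(1-p)$. Then
\[
L(k)=\inf\{p:b(p)\ge k\},\qquad U(k)=\sup\{p:a(p)\le k\}
\]
is a monotone rigorous interval for every $N$. It satisfies $\Delta=O((Npq)^{-3/4})$ uniformly for $|p-\frac12|\ge N^{-3/4}$, and
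\[
\int_0^1\Delta\,dp=(\kappa+o(1))N^{-3/4}.
\]
If $\rho$ is replaced by $\rho+\frac12$ in the definition of $c$, the resulting approximate interval is monotone and satisfies $\int_0^1|\Delta|\,dp=(\kappa/2+o(1))N^{-3/4}$.
\end{theorem}

\begin{remark}
The limits are found by solving quadratic equations. Let $\pi_m\le\frac12$ solve $\sigma^2+\Lambda=m^2/(4z^2)$, and let $R_m(x)$ be the smaller root $p$ of $(x-\mu)^2+\sigma^2+\Lambda=1+m^2/(4z^2)$. Limits below $\frac12$ that are away from the junctions $\sigma=\Lambda$ and $c=N/2$ are given by
\[
L(k)=\max\Bigl\{\pi_{m_+-1},R_{m_+}\bigl(k-\tfrac{m_+-1}2\bigr)\Bigr\},\quad
U(k)=\max\Bigl\{\pi_{m_--1},R_{m_-}\bigl(k+\tfrac{m_-+1}2\bigr)\Bigr\},
\]
where $m_\pm$ is the value of $m$ at the root of $\mu+\frac12\pm z\sqrt{\sigma^2+\Lambda}=k$. The ends of the window are $t\pm z\sigma+O(\sigma^{1/2})$, so the width agrees to first order with that of the Clopper--Pearson interval. The constant $\Lambda$ is chosen for a short proof, and we claim no advantage for small samples.
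\end{remark}

The proof rests on three lemmas. For a window $[a,b]$ of size $m=b-a+1$ and midpoint $\bar k=(a+b)/2$, we write
\[
w=\frac m{2\sigma},\quad u=\frac{\bar k-t}{\sigma},\quad x=u-w,\quad y=u+w,\quad h(v)=\Phi(v+w)-\Phi(v-w),
\]
and $P=\Pr\{a\le K\le b\}$. The first lemma is Uspensky's theorem \cite[Chapter VII]{Usp}, with its remainder bound rounded up.

\begin{lemma}\label{usp}
If $\sigma\ge5$ and $\lambda=(q-p)/(6\sigma)$, then $|P-h(u)+\lambda h'''(u)|\le 1/(2\sigma^2)$.
\end{lemma}

\begin{lemma}\label{window}
For every real $v$,
\begin{equation}\label{lind}
\bigl|h(v)-2\Phi\bigl(w/\sqrt{1+v^2}\bigr)+1\bigr|\le v^4/5 .
\end{equation}
If $\sigma\ge5$, $v=(\bar k-\mu)/\sigma$ and $Z=z^2+4$, then
\begin{equation}\label{approx}
\Bigl|P-2\Phi\Bigl(\frac{w}{\sqrt{1+v^2}}\Bigr)+1\Bigr|
\le\frac1{\sigma^2}\Bigl(\frac12+\frac{Z^2}{144}\Bigr)+\frac{v^4}5+\frac{Z\{(w-z)^2+v^2\}}{15\sigma}.
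\end{equation}
\end{lemma}

\begin{proof}
The first four derivatives of $\phi$ are bounded in absolute value by $0.25$, $0.4$, $0.6$ and $1.2$. Since $h$ is even, $|h(v)-h(0)-h''(0)v^2/2|\le v^4/20$. Apply this also with $v\xi$ in place of $v$, where $\xi$ is standard normal, and take expectations. Since $Eh(v\xi)=2\Phi(w/\sqrt{1+v^2})-1$ and $E\xi^4=3$, we obtain \eqref{lind}.

Put $\zeta=z^2-3$, so that $u=v+\zeta\lambda$ and $|\zeta|+3\le Z$. By Taylor's theorem, $h(u)-\lambda h'''(u)$ differs from $h(v)+\lambda\{\zeta h'(v)-h'''(v)\}$ by at most
\[
\lambda^2(\zeta^2/4+1.2|\zeta|)\le Z^2/(144\sigma^2).
\]
Next, $\zeta h'(v)-h'''(v)=\chi(w+v)-\chi(w-v)$ with $\chi=\zeta\phi-\phi''$. Here $\chi'(x)=x(x^2-z^2)\phi(x)$ vanishes at $z$, and $|\chi''|\le0.4Z$. Expansion about $z$ gives
\[
|\chi(w+v)-\chi(w-v)|\le0.4Z\{(w-z)^2+v^2\}.
\]
These bounds, together with \eqref{lind} and Lemma \ref{usp}, yield \eqref{approx}.
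\end{proof}

\begin{lemma}\label{equi}
Let $J\subset(0,1)$ be a compact interval, let $\omega$ be continuous on $J$, and let $F$ be Riemann integrable with period $1$. If measurable functions $\epsilon_N$ tend to $0$ uniformly on $J$, then
\[
\int_J\omega(p)F(2z\sigma+\epsilon_N(p))\,dp\to\int_J\omega\int_0^1F .
\]
\end{lemma}

\begin{proof}
For trigonometric polynomials $F$, substitute $\sqrt{pq}$ as the variable on each side of $\frac12$ and use the Riemann--Lebesgue lemma. A general $F$ lies between two trigonometric polynomials whose integrals are arbitrarily close.
\end{proof}

\begin{proof}[Proof of Theorem \ref{formula}]
\emph{The guarantee.} The limits are nondecreasing, and $L(k)\le U(k)$ because $a\le b$. Moreover $A(p)\supset[a(p),b(p)]$. By symmetry and the theorem of \cite{CZA}, it suffices to show that the window \eqref{def} has $P\ge1-\delta$.

From $z\phi(z)\le0.242$ and $z^3\phi(z)\le0.463$ we get $\sigma\ge\Lambda\ge\max\{13,6z^2\}$. Put $s=m/(2z)$ and $S=\sqrt{\sigma^2+\Lambda}$. Then $0\le s-S<1/(2z)$ and $0\le S-\sigma\le\frac12$, so
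\[
0\le s-\sigma\le1,\qquad 1\le\rho^2=1+s^2-S^2\le\sigma+2 .
\]
Since $N\ge4\Lambda^2$, we have $\mu\le N/2$ and hence $\mu\le c\le\mu+\rho$. The midpoint $\bar k$ lies in $(c-1,c]$, so $\varepsilon=\bar k-\mu$ satisfies $|\varepsilon|\le\rho$. In particular the window lies within $\sigma^2$ of $t$, and so inside $[0,N]$.

In \eqref{approx} we now have $v^2\le1.2/\sigma$ and $(w-z)^2\le z^2/\sigma^2\le0.2/\sigma$. Its right side is therefore at most
\begin{equation}\label{loss}
\frac{(1+Z/12)^2}{\sigma^2}=0.625\,\frac{z\phi(z)\Lambda}{\sigma^2}.
\end{equation}
On the other hand,
\begin{equation}\label{ratio}
\frac{w^2}{1+v^2}=z^2\Bigl(1+\frac{\rho^2-\varepsilon^2+\Lambda-1}{\sigma^2+\varepsilon^2}\Bigr)\ge z^2(1+\tau),
\qquad \tau=\frac{0.8\Lambda}{\sigma^2}.
\end{equation}
As $\tau\le0.062$ and $z^2\tau\le0.134$,
\[
2\Phi(z\sqrt{1+\tau})-2\Phi(z)=z\phi(z)\int_0^\tau\frac{e^{-z^2r/2}}{\sqrt{1+r}}\,dr
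\ge0.72\,\frac{z\phi(z)\Lambda}{\sigma^2}.
\]
This exceeds \eqref{loss}, which proves the guarantee.

\emph{The acceptance sets.} Consider $p\le\frac12$ with $\sigma\ge\Lambda$. Between jumps of $m$,
\begin{equation}\label{slope}
\frac{d(\mu+\rho)}{dt}=1-\frac{z^2-3}{3N}-\frac{1-2p}{2\rho}\ge\frac13 .
\end{equation}
When $m$ increases by one, $\rho$ jumps from $1$ to at least $\sqrt{1+\sigma/z}>2$. Hence $b$ is nondecreasing. So is $a$, except possibly at a jump with $\mu+1>(N-1)/2$. At such a jump $t=N/2-O(1)$ and $a$ drops by at most one. Neither end decreases across $p=\frac12$, because $\bar k\le N/2$. For $\sigma<\Lambda$ and $p\le\frac12$, formula \eqref{cza} gives $b=O(1)$.

Apart from finitely many $p$, we have $A(p)=[\inf_{p'\ge p}a(p'),\sup_{p'\le p}b(p')]$. It follows that $A(p)=[a(p),b(p)]$ unless $t$ is within $O(1)$ of $0$, $N/2$ or $N$. Near $N/2$ the two sets differ by $O(1)$ points, and they differ only if the exceptional jump occurs.

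\emph{The excess.} Put $g=m-2zS\in[0,1)$, so that $\rho^2=\sigma g/z+O(1)$. By \eqref{approx}, \eqref{loss} and \eqref{ratio},
\begin{equation}\label{excess}
P-(1-\delta)=\frac{z\phi(z)}{\sigma^2}(\rho^2-\varepsilon^2)+O(\sigma^{-2})
\le\frac{\phi(z)g}{\sigma}+O(\sigma^{-2}).
\end{equation}
Thus the range $|p-\frac12|<N^{-3/4}$ contributes $O(N^{-5/4})$ to $\int\Delta\,dp$. For $p\le\frac12-N^{-3/4}$ we have $c=\mu+\rho$, because $\rho\le0.8N^{1/4}$. Then $\varepsilon=\rho-\vartheta$, where $\vartheta$ is the fractional part of $c+(m-1)/2$, and so
\begin{equation}\label{saw}
\Delta=\frac{2z\phi(z)}{\sigma^2}\rho\vartheta+O(\sigma^{-2})
=2\phi(z)\sqrt{zg}\;\vartheta\,\sigma^{-3/2}+O(\sigma^{-2}).
\end{equation}
This gives $\Delta=O(\sigma^{-3/2})$, a bound that is trivial for bounded $\sigma$.

Since $(pq)^{-3/4}$ is integrable, it remains to integrate \eqref{saw} over a fixed compact interval in $(0,\frac12)$. Divide it into unit intervals in $t$. The $O(\sqrt N)$ of them that contain a jump of $m$ are negligible. On each of the others, \eqref{slope} shows that $c$ has slope $1+O(1/\rho)$, so the mean of $\rho\vartheta$ is $\rho/2+O(1)$. We may therefore replace $\vartheta$ by $\frac12$. By Lemma \ref{equi} we may then replace $\sqrt g$ by its mean $\frac23$. Since $\int_0^1(pq)^{-3/4}dp=\Gamma(1/4)^2/\sqrt\pi$, the constant is $\kappa$.

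For the approximate interval, $\varepsilon=\rho+\frac12-\vartheta$. The same argument applies with $\vartheta-\frac12$ in place of $\vartheta$ in \eqref{saw}, and the mean of $|\vartheta-\frac12|$ is $\frac14$.
\end{proof}

\section{Optimality among Monotone Intervals}

The next two theorems make no assumption on the width or form of the competing intervals.

\begin{theorem}\label{mean}
Every sequence of monotone intervals satisfies
\[
\int_0^1|\Delta|\,dp\ge(\kappa/2-o(1))N^{-3/4}.
\]
If the intervals are rigorous, then $\int_0^1\Delta\,dp\ge(\kappa-o(1))N^{-3/4}$. Hence both constants in Theorem \ref{formula} are optimal.
\end{theorem}

\begin{theorem}\label{worst}
Fix a compact interval $J$ with $[0.01,0.99]\subset J\subset(0,1)$, and let $g_N=\lceil z\sqrt N\rceil-z\sqrt N$. For all $N$ with $N^{-1/4}\le g_N\le1-N^{-1/4}$,
\[
\inf\ \sup_{p\in J}\Delta=\frac{2\phi(z)\,g_N}{\sqrt N}+O(N^{-3/4}),
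\]
where the infimum is over monotone rigorous intervals. The interval of Theorem \ref{formula} attains the right side.
\end{theorem}

\begin{remark}
The sequence $z\sqrt N$ is equidistributed modulo one, so the excluded sample sizes have density zero. For most $N$, then, an excess of order $N^{-1/2}$ must occur somewhere. Theorem \ref{formula} confines it to a range of $p$ of length $2N^{-3/4}$.
\end{remark}

We first record some standard estimates.

\begin{lemma}\label{deriv}
Uniformly for $p$ in a compact subset of $(0,1)$, and over all $k$ and all windows,
\begin{equation}\label{local}
f_t(k)=\frac1\sigma\phi\Bigl(\frac{k-t}\sigma\Bigr)+O(N^{-1}),\qquad
\frac{dP}{dt}=\frac{\phi(x)-\phi(y)}\sigma+O(N^{-1}).
\end{equation}
The probability of a fixed window is unimodal in $t$. Moreover,
\begin{equation}\label{kraw}
\sum_k\frac{(\partial_t^rf_t(k))^2}{f_t(k)}\le r!\,\sigma^{-2r},
\end{equation}
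so every interval satisfies $|\Delta^{(r)}|\le\sqrt{r!}\,\sigma^{-r}$ on each piece.
\end{lemma}

\begin{proof}
The first estimate is Lemma \ref{usp} with $a=b$. The derivative $dP/dt$ is the difference of the probabilities of $a-1$ and of $b$ successes in $N-1$ trials. This gives the second estimate. It also gives unimodality, since the ratio of the two terms is monotone in $t$ unless one of them vanishes. For \eqref{kraw}, differentiate the identity
\[
\sum_k\frac{f_{t'}(k)f_{t''}(k)}{f_t(k)}=\Bigl(1+\frac{(t'-t)(t''-t)}{N\sigma^2}\Bigr)^N
\]
$r$ times in each of $t'$ and $t''$ at $t'=t''=t$. The last claim follows by the Cauchy--Schwarz inequality.
\end{proof}

Call $t$ \emph{good} for a monotone interval if $|\Delta|\le N^{-2/3}$ and $|\Delta'|\le N^{-2/3}$ at $t$.

\begin{lemma}\label{good}
Fix a compact interval $J\subset(0,1)$, and consider monotone intervals with $\int_0^1|\Delta|\,dp=O(N^{-3/4})$. Then all $t\in NJ$ outside a set of measure $o(N)$ are good. At a good $t\in NJ$, the acceptance window has $u=O(N^{-1/6})$ and
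\begin{equation}\label{goodeq}
m=2z\sigma+z\sigma u^2+O(N^{-1/6}),\qquad
\Delta'=(2z\phi(z)+o(1))\frac u\sigma+O(N^{-1}).
\end{equation}
\end{lemma}

\begin{proof}
We have $\int|\Delta|\,dt=O(N^{1/4})$, so the set where $|\Delta|>N^{-2/3}$ has measure $O(N^{11/12})$. Cut the pieces in $NJ$ at the integers, obtaining $O(N)$ cells. On each cell $\Delta'$ varies by $O(1/N)$. If $|\Delta'|>N^{-2/3}$ somewhere on a cell of length $\ell$, that cell contributes at least $N^{-2/3}\ell^2/8$ to $\int|\Delta|\,dt$. For these cells $\sum\ell^2=O(N^{11/12})$, and hence $\sum\ell=o(N)$ by the Cauchy--Schwarz inequality.

At a good point, $\Phi(y)-\Phi(x)=1-\delta+o(1)$, so one of $|x|,|y|$ is at most $z+o(1)$. By \eqref{local}, $\phi(x)-\phi(y)=O(N^{-1/6})$, so both $x$ and $y$ are bounded. Since $\phi(x)/\phi(y)=e^{2uw}$ and $w$ is bounded away from zero, $u=O(N^{-1/6})$. Now $h'''(u)=O(|u|)$, so Lemma \ref{usp} and \eqref{lind} give
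\[
w=z\sqrt{1+u^2}+O(N^{-2/3})=z+zu^2/2+O(N^{-2/3}).
\]
This is the first formula in \eqref{goodeq}. The second follows from \eqref{local}, because $\phi(x)-\phi(y)=\phi(y)(e^{2uw}-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mean}]
We may assume the hypothesis of Lemma \ref{good}. Fix $J$ and $\gamma\in(0,\frac12)$, and divide $NJ$ into blocks of length $T=N^{2/5}$, discarding a remainder. On a block, $\sigma$ varies by $o(1)$. Let $g$ be the value of $\lceil2z\sigma\rceil-2z\sigma$ at its left end, and retain only the blocks with $\gamma\le g\le1-\gamma$.

At a good point of a retained block, \eqref{goodeq} and the fact that $m$ is an integer force $z\sigma u^2\ge g-o(1)$. Consequently $|\Delta'|\ge D$ there, where
\[
D=(1-o(1))\,2\phi(z)\sqrt{zg}\,\sigma^{-3/2}
\]
is a constant for the block, and the $o(1)$ is uniform over retained blocks.

We next count the pieces in a retained block that contain a good point. Here pieces are intersected with the block, and a piece is called long if its length exceeds $N^{1/12}$. There are $o(T)$ long pieces. Each splits into at most two parts on which $\Delta$ is monotone. On a short piece with a good point, $\Delta$ is already monotone, since $D\asymp N^{-3/4}$ and $\Delta''=O(1/N)$.

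The windows of the short pieces with good points have distinct midpoints in $\frac12\mathbb Z$, by monotonicity of the interval. These midpoints lie in a range of length $T+O(N^{1/3})$, because $\sigma u=O(N^{1/3})$. We claim that no two of them differ by $\frac12$. If two did, the pieces would be adjacent and the window sizes would differ by one. At good points of the two pieces, however, the values of $\sigma u$ differ by $O(N^{1/12})$, so the values of $\sigma u^2$ differ by $O(N^{-1/12})$. By \eqref{goodeq} the sizes are equal, a contradiction.

The good points of the block are therefore covered by at most $(1+o(1))T$ disjoint segments on each of which $\Delta$ is monotone. Suppose that the good points of one segment have measure $\ell$. Those at which $|\Delta|\le\eta$ have measure at most $2\eta/D$. The segment thus contributes at least
\[
D\ell^2/4\ge D(2\ell-1)/4
\]
to $\int|\Delta|\,dt$. If $\Delta\ge0$, the bound $2\eta/D$ improves to $\eta/D$, and the contribution doubles.

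Sum over segments and retained blocks. As the points that are not good have measure $o(N)$,
\[
\int_{NJ}|\Delta|\,dt\ge\frac14\sum_{\text{retained}}DT-o(N^{1/4}).
\]
By Lemma \ref{equi}, the right side equals
\[
N^{1/4}\Bigl(\frac{\sqrt z\,\phi(z)}2\int_\gamma^{1-\gamma}\sqrt g\,dg\int_J(pq)^{-3/4}dp+o(1)\Bigr).
\]
Divide by $N$, and let $\gamma\downarrow0$ and $J\uparrow(0,1)$. This gives $\kappa/2$ in general and $\kappa$ for rigorous intervals.
\end{proof}

\begin{proof}[Proof of Theorem \ref{worst}]
We may assume that $N$ is large. Put $M=\lceil z\sqrt N\rceil$. For $|p-\frac12|\le N^{-3/4}$ we have $2zS=z\sqrt N+O(N^{-1/2})$. In this range the interval of Theorem \ref{formula} therefore has $m=M$ and $g=g_N+O(N^{-1/2})$, and the exceptional jump does not occur. The upper bound follows from \eqref{excess} and \eqref{saw}.

For the lower bound, take a monotone rigorous interval and let $\eta=\sup_J\Delta$. We may assume that $\eta\le2\phi(z)g_N/\sqrt N$. We consider each window on the closure of its piece. Each of its two tails has probability at most $0.3$, so it contains the modes of $f_t$. One tail has probability at least $(\delta-\eta)/2$, so $\min\{|x|,|y|\}\le z+O(N^{-1/2})$. By \eqref{local} and the hypothesis on $g_N$,
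\begin{equation}\label{heavy}
\max\{f_t(a),f_t(b)\}\ge\frac{2\phi(z)}{\sqrt N}-O(N^{-1})>\eta .
\end{equation}

\emph{Step 1: changes of size.} Suppose that the window changes from $[a,b]$ to $[a',b']$ at $t$. The removed points have masses between $f_t(a)$ and $f_t(a')$, and the added points have masses between $f_t(b')$ and $f_t(b)$. If the size decreases while $f_t(a)\ge f_t(b)$, the coverage drops by at least $f_t(a)$, which contradicts \eqref{heavy}. Hence $f_t(a)<f_t(b)$ before every decrease in size. In the same way, $f_t(a')>f_t(b')$ after every increase.

\emph{Step 2: the size must rise and then fall.} At $p=\frac12$ we have $\lambda=0$, so Lemma \ref{usp} gives $1-\delta\le h(0)+O(1/N)$. Thus $m\ge z\sqrt N-O(N^{-1/2})$, and so $m\ge M$ there.

For $p\in[0.01,0.02]$, intersect the windows with $[0.009N,0.021N]$. By Chebyshev's inequality this changes their probabilities by $O(1/N)$. The truncated window changes at most $0.024N+2$ times, so it is constant on some $t$-interval of length $0.4$. At some point of that interval its probability has derivative at most $2.5\eta+O(1/N)$ in absolute value. Since $\sigma\le0.14\sqrt N$, formula \eqref{local} gives
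\[
|\phi(x)-\phi(y)|\le0.7\phi(z)+o(1).
\]
The larger of $\phi(x),\phi(y)$ is at least $\phi(z)-o(1)$, so the smaller is at least $\phi(z)/4$. Hence $|x|,|y|\le2z$. The truncation is therefore inactive at this point, and $m\le0.56z\sqrt N<M$. By symmetry, $m<M$ also at some $p\in[0.98,0.99]$.

\emph{Step 3: a balanced window.} Let $m_0\ge M$ be the largest size between the two points found in Step 2. Take a maximal run of consecutive pieces of size $m_0$ between them. By Step 1, the ratio $f_t(a)/f_t(b)$ exceeds $1$ at the start of the run and is below $1$ at its end. The ratio is continuous on pieces and can only jump upward. It therefore equals $1$ at some $t_0$ in the closure of a piece of the run.

At $t_0$ the window is a most probable set of $m_0$ points, since $f_{t_0}$ is unimodal. Compare it with a window of size $M$ whose midpoint is within $\frac12$ of $t_0$. Lemma \ref{usp} and $\sigma\le\sqrt N/2$ give
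\[
1-\delta+\eta\ge2\Phi\Bigl(\frac M{\sqrt N}\Bigr)-1-O(N^{-1})
=1-\delta+\frac{2\phi(z)g_N}{\sqrt N}-O(N^{-1}).\qedhere
\]
\end{proof}

\section{Intervals without Monotonicity}

Discreteness alone imposes neither of the bounds of Section 3. Once monotonicity is dropped, the attainable accuracy is determined by the width.

Fix a compact interval $J=[p_1,p_2]\subset(0,1)$ with $p_1<p_2$. We measure width on the variance-stabilizing scale by
\[
W=\frac1{|J|}\sum_{k=0}^N\int_{J\cap[L(k),U(k)]}\frac{dp}\sigma
=\frac1{|J|}\int_J\frac{|A(p)|}\sigma\,dp .
\]
For the Clopper--Pearson interval and the interval of Theorem \ref{formula}, $W\to2z$.

A \emph{mixture} is a finite sum $F=\sum\alpha_i\mathbf 1_{(x_i,y_i]}$ with finite endpoints, $\alpha_i\ge0$ and $\sum\alpha_i\le1$. Let $H_r=(-1)^r\phi^{(r)}/\phi$ be the Hermite polynomials. For $j\ge1$, define $W_j$ as the infimum of $\int F$ over all mixtures with
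\[
\int F\phi=1-\delta,\qquad \int FH_r\phi=0\quad(1\le r\le2j-1).
\]

\begin{theorem}\label{stair}
The numbers $W_j$ are finite, $2z=W_1<W_2\le W_3\le\cdots$, and $W_j\to\infty$. Fix $j\ge1$ and $B>0$. For all large $N$ the following hold.
\begin{enumerate}
\item[(i)] If $B>W_j$, there is a rigorous interval with $W\le B$ and $\sup_J\Delta=O(N^{-j})$.
\item[(ii)] If $B<W_{j+1}$, every interval with $W\le B$ has $\sup_J|\Delta|\ge c_0N^{-j}$, where $c_0>0$ depends only on $\delta$, $J$, $j$ and $B$.
\end{enumerate}
Thus the optimal error has exact order $N^{-j}$ whenever $W_j<B<W_{j+1}$.
\end{theorem}

\begin{remark}
The construction for (i) assigns very short intervals to some values of $k$ and is not meant for applications. It shows that closeness of the coverage to $1-\delta$ is an informative criterion only together with a structural requirement such as monotonicity.
\end{remark}

Two more lemmas are required. For a fixed $d\ge1$, define the vectors
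\[
G(x)=\bigl(H_r(x)\phi(x)\bigr)_{0\le r<d},\qquad
G_t(k)=\bigl(\sigma^{r+1}\partial_t^rf_t(k)\bigr)_{0\le r<d},
\]
and put $\bar G=\int_0^1G$ and $\mathbf y^*=(1-\delta,0,\dots,0)$. Extend $f_t(k)$ to nonintegral $k$ by the gamma function. Stirling's formula gives $\sigma f_{t+\sigma\tau}(t+\sigma x)=\phi(x-\tau)+O(1/\sigma)$, uniformly for $p\in J$ and bounded complex $x,\tau$. By Cauchy's formula,
\begin{equation}\label{stir}
G_t(t+\sigma x)=G(x)+O(1/\sigma)
\end{equation}
for bounded $x$, and the same holds for each fixed derivative in $x$.

\begin{lemma}\label{value}
The function $V(\mathbf y)=\inf\{\int F: F\text{ is a mixture},\ \int FG=\mathbf y\}$ is finite and continuous near $\mathbf y^*$.
\end{lemma}

\begin{proof}
As $V$ is convex and nonnegative, it suffices to show that $\mathbf y^*$ is interior to the convex set of vectors $\int FG$. Otherwise there is a nonzero polynomial $\Pi$ with $\int F\Pi\phi\le(1-\delta)\int\Pi\phi$ for all mixtures $F$. Taking $F=0$ and letting $F\uparrow1$ gives $\int\Pi\phi=0$. Then $\Pi\phi$ has nonpositive integral over every bounded interval, so $\Pi\le0$. Hence $\Pi=0$, a contradiction.
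\end{proof}

The next lemma is proved by the Fourier method familiar from Waring's problem.

\begin{lemma}\label{waring}
Fix $d$, an integer $Q\ge1$ and $B_0>0$. There are $n\ge1$ and $\gamma>0$ such that the following holds for all large $N$ and all $p\in J$. Let $\mathcal S$ be the set of multiples of $Q$ in $[t,t+\sigma]$. If $\mathcal F\subset\mathcal S$, $|\mathcal F|\le\gamma|\mathcal S|$ and $|\mathbf v-n\bar G|\le B_0$, then there are distinct $k_1,\dots,k_n\in\mathcal S\setminus\mathcal F$ with
\[
\Bigl|\sum_{i=1}^nG_t(k_i)-\mathbf v\Bigr|\le\sigma^{-d}.
\]
\end{lemma}

\begin{proof}
Let $\Psi_N$ be the characteristic function of $G_t(k)$ for $k$ uniform on $\mathcal S$, and let $\Psi$ be that of $G(x)$ for $x$ uniform on $[0,1]$. We first show that, for some $\beta>0$,
\begin{equation}\label{decay}
\Psi_N(\xi)=O(|\xi|^{-\beta})\qquad(1\le|\xi|\le\sigma^{d+1}).
\end{equation}
The analytic curve $G$ lies in no affine hyperplane, so $\Psi(\xi)$ is bounded by a constant times a negative power of $|\xi|$ \cite[Chapter VIII]{Stein}. By \eqref{stir}, $\Psi_N-\Psi=O((1+|\xi|)/\sigma)$. This proves \eqref{decay} for $|\xi|\le\sigma^{1/2}$.

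For larger $\xi$ we use van der Corput's estimate \cite[Theorems 5.9, 5.11, 5.13]{Tit}. It states that if $r\ge2$, $R=2^{r-1}$, and a smooth real function $\Theta$ satisfies $\nu\le|\Theta^{(r)}|\le C\nu$ on an interval of length $\ell\ge1$, then the sum of $e^{2\pi i\Theta}$ over the integers of that interval is
\[
O\bigl(C^{2/R}\ell\,\nu^{1/(2R-2)}+\ell^{1-2/R}\nu^{-1/(2R-2)}\bigr).
\]
Choose $2\le r\le d+2$ with $\sigma^{-3/2}\le|\xi|\sigma^{-r}\le\sigma^{-1/2}$. We have $\xi\cdot G^{(r)}=|\xi|\,\Pi\phi$, where the polynomial $\Pi$ has bounded degree and its norm is bounded above and away from zero. The part of $[0,1]$ where $|\Pi|<\sigma^{-1/10}$ has $O(1)$ components, and its measure is at most a negative power of $\sigma$. On each remaining interval, \eqref{stir} lets us apply the estimate to $\Theta(l)=\xi\cdot G_t(Ql)/(2\pi)$, with
\[
\ell\le\sigma,\qquad C\asymp\sigma^{1/10},\qquad \nu\asymp|\xi|\sigma^{-r-1/10}.
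\]
The sum is then $O(\sigma^{1-1/(10R)})$. This proves \eqref{decay}.

Let $\psi$ be a smooth probability density supported in the unit ball, and let $\psi_N$ be its rescaling to radius $\sigma^{-d}$. For independent uniform $k_i\in\mathcal S$, put
\[
D_{n,N}(\mathbf v)=E\,\psi_N\Bigl(\mathbf v-\sum_{i=1}^nG_t(k_i)\Bigr).
\]
Apply Fourier inversion. The range $|\xi|>\sigma^{d+1}$ is negligible because $\widehat\psi$ decays rapidly. For each sufficiently large fixed $n$, \eqref{decay} and dominated convergence show that $D_{n,N}$ tends uniformly to the bounded density $D_n$ with characteristic function $\Psi^n$. By the local central limit theorem for densities, we can fix $n$ such that this also holds for $n-1$ and $n-2$, and such that $D_n\ge c_1>0$ on the ball $|\mathbf v-n\bar G|\le B_0$.

Tuples that meet $\mathcal F$ or contain a repetition contribute at most
\[
n\gamma\sup D_{n-1,N}+n^2|\mathcal S|^{-1}\sup D_{n-2,N}
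\]
to $D_{n,N}(\mathbf v)$. This is less than $c_1/2$ for small $\gamma$ and large $N$. Some other tuple therefore contributes a positive amount, and that tuple has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stair}]
Lemma \ref{value} shows that each $W_j$ is finite. Among functions $0\le F\le1$ with $\int F\phi=1-\delta$, the Neyman--Pearson lemma shows that $\mathbf 1_{(-z,z]}$ is the unique minimizer of $\int F$. Hence $W_1=2z$. This minimizer has $\int FH_2\phi\ne0$, so weak-$*$ compactness in $L^\infty$ gives $W_2>2z$. If the $W_j$ were bounded, compactness would give an integrable $F$ with the same Hermite coefficients as the constant $1-\delta$, which is impossible.

\emph{Proof of (i).} Let $d=2j$. By Lemma \ref{value}, there is a mixture with $\int FG=\mathbf y^*$ and $\int F<B$ whose weights sum to less than one, and whose nondegenerate intervals of positive weight have at least $d$ distinct endpoints. Indeed, give a small weight to a fixed mixture with the last two properties, and compensate for it by the continuity of $V$.

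The values of $G$ at $d$ distinct points span $\mathbb R^d$. By the implicit function theorem we can therefore make the weights rational and restore the moments by moving the endpoints slightly. We obtain
\[
F=\frac1Q\sum_{l=1}^{Q'}\mathbf 1_{(x_l,y_l]},\qquad Q'<Q,\quad x_l<y_l,
\]
with the same properties. Choose real numbers $x_l',y_l'$ such that
\[
\frac1Q\sum_l\{y_l'G(y_l)-x_l'G(x_l)\}=-\bar G .
\]

Work on a slightly larger range $J'=[p_1-3\epsilon,p_2+3\epsilon]\subset(0,1)$. For a fixed integer $n$, let $A_0(t)$ consist of the $k$ that satisfy, for some $1\le l\le Q'$,
\[
k\equiv l\pmod Q,\qquad t+\sigma x_l+nx_l'<k\le t+\sigma y_l+ny_l'.
\]
For large $N$ both bounds increase with $t$, so each $k$ belongs to $A_0(t)$ on an interval of $t$. By \eqref{stir} and comparison of sums with integrals,
\[
\Bigl|\sum_{k\in A_0(t)}G_t(k)-\sigma\mathbf y^*+n\bar G\Bigr|\le B_0-1 .
\]
Here $B_0$ does not depend on $n$, provided that $N$ is large in terms of $n$. Take $n$ and $\gamma$ from Lemma \ref{waring}, applied on $J'$ with this $B_0$, and put $\ell=4nQ/\gamma$.

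Cover $NJ'$ by consecutive cells $[t_i,t_i+\ell)$ and treat them from left to right. On cell $i$ we accept $A_0(t_i)$ together with $n$ multiples of $Q$ in $[t_i,t_i+\sigma]$ that no earlier cell has used. Earlier cells have used at most $2n\sigma/\ell\le\gamma|\mathcal S|$ of these multiples. Let $B_1$ be any constant, and note that $\sigma B_1N^{-j}\to0$. By Lemma \ref{waring} we can choose the $n$ points so that
\[
\Delta(t_i)=B_1N^{-j}+O(\sigma^{-d-1}),\qquad
\Delta^{(r)}(t_i)=O(\sigma^{-d-1})\quad(1\le r<d),
\]
where the values are taken from the right. Taylor's theorem and Lemma \ref{deriv} give $\Delta=B_1N^{-j}+O(N^{-j})$ on the cell, with an implied constant independent of $B_1$. Choose $B_1$ larger than that constant.

Each $k$ is accepted on a set of consecutive cells. Let its confidence interval be the closure of their union, divided by $N$, or $\{k/N\}$ if there are no such cells. Then $W\to\int F<B$. Finally, enlarge the interval to $[0,p_1-\epsilon]$ when $k/N\le p_1-2\epsilon$, and to $[p_2+\epsilon,1]$ when $k/N\ge p_2+2\epsilon$. These are enlargements because each original interval lies within $O(N^{-1/2})$ of $k/N$. They change nothing on $J$, and they make the coverage tend to one uniformly outside $J'$. The resulting interval is rigorous.

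\emph{Proof of (ii).} Suppose that $W\le B$ and $\sup_J|\Delta|=o(N^{-j})$ along a subsequence. Fix $\ell_0>0$. On any segment of length $\ell_0$ within a piece in $NJ$, Lemma \ref{deriv} shows that every Taylor polynomial of $\Delta$ of degree $2j$ is uniformly $o(\sigma^{-2j})$. The same then holds for its coefficients. Thus $\sigma^r\Delta^{(r)}\to0$ on such segments for $0\le r\le2j$. The pieces shorter than $\ell_0$ have total length at most $(2N+3)\ell_0$, and $\sigma^r\Delta^{(r)}$ is bounded on them. As $\ell_0$ is arbitrary, the mean of $\sigma^r\Delta^{(r)}$ over $NJ$ tends to zero for $0\le r\le2j$.

Fix $R>1$. For each integer $k\in NJ$, let $E_k$ be the set of values in $[-R,R]$ taken by $x=(k-t)/\sigma$ as $p$ ranges over $J\cap[L(k),U(k)]$. This set is an interval, so the average $F$ of the functions $\mathbf 1_{E_k}$ agrees almost everywhere with a mixture. For $|x|\le R$ we have $dx/dt=-(1+o(1))/\sigma$. Changing variables gives $\int F\le B+o(1)$.

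By \eqref{kraw} and the inequalities of Cauchy--Schwarz and Chebyshev, the $k$ with $|k-t|>R\sigma$ contribute $O(1/R)$ to $\sigma^r\Delta^{(r)}$. The $O(\sqrt N)$ remaining values of $k$ outside $NJ$ contribute $o(1)$ to its mean. By \eqref{stir} and the same change of variables,
\[
\int F\phi=1-\delta+O(1/R)+o(1),\qquad
\int FH_r\phi=O(1/R)+o(1)\quad(1\le r\le2j).
\]
Replacing $F(x)$ by $\{F(x)+F(-x)\}/2$ preserves $\int F$ and the even moments, and makes all odd moments zero. Apply Lemma \ref{value} with $d=2j+2$, letting first $N$ and then $R$ tend to infinity. We obtain $B\ge W_{j+1}$, contrary to the hypothesis.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Blaker} H. Blaker, Confidence curves and improved exact confidence intervals for discrete distributions, \emph{Canad. J. Statist.} 28 (2000), 783--798.

\bibitem{BS} C. R. Blyth and H. A. Still, Binomial confidence intervals, \emph{J. Amer. Statist. Assoc.} 78 (1983), 108--116.

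\bibitem{BCD1} L. D. Brown, T. T. Cai and A. DasGupta, Interval estimation for a binomial proportion, \emph{Statist. Sci.} 16 (2001), 101--133.

\bibitem{BCD2} L. D. Brown, T. T. Cai and A. DasGupta, Confidence intervals for a binomial proportion and asymptotic expansions, \emph{Ann. Statist.} 30 (2002), 160--201.

\bibitem{Chen} X. Chen, Optimal explicit binomial confidence interval with guaranteed coverage probability, arXiv:0804.1393.

\bibitem{CZA} X. Chen, K. Zhou and J. L. Aravena, Explicit formula for constructing binomial confidence interval with guaranteed coverage probability, \emph{Comm. Statist. Theory Methods} 37 (2008), 1173--1180; arXiv:0707.0837.

\bibitem{CP} C. J. Clopper and E. S. Pearson, The use of confidence or fiducial limits illustrated in the case of the binomial, \emph{Biometrika} 26 (1934), 404--413.

\bibitem{Crow} E. L. Crow, Confidence intervals for a proportion, \emph{Biometrika} 43 (1956), 423--435.

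\bibitem{DH} G. Decrouez and P. Hall, Split sample methods for constructing confidence intervals for binomial and Poisson parameters, \emph{J. R. Stat. Soc. Ser. B} 76 (2014), 949--975.

\bibitem{GME} P. H. Garthwaite, M. W. Moustafa and F. G. Elfadaly, Locally correct confidence intervals for a binomial proportion: a new criteria for an interval estimator, arXiv:2106.15521.

\bibitem{Korn} E. L. Korn, Data-randomized confidence intervals for discrete distributions, \emph{Comm. Statist. Theory Methods} 16 (1987), 705--715.

\bibitem{SD} M. F. Schilling and J. A. Doi, A coverage probability approach to finding an optimal binomial confidence procedure, \emph{Amer. Statist.} 68 (2014), 133--145.

\bibitem{Stein} E. M. Stein, \emph{Harmonic Analysis}, Princeton University Press, 1993.

\bibitem{Sterne} T. E. Sterne, Some remarks on confidence or fiducial limits, \emph{Biometrika} 41 (1954), 275--278.

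\bibitem{Stevens} W. L. Stevens, Fiducial limits of the parameter of a discontinuous distribution, \emph{Biometrika} 37 (1950), 117--129.

\bibitem{Thulin} M. Thulin, The cost of using exact confidence intervals for a binomial proportion, \emph{Electron. J. Stat.} 8 (2014), 817--840.

\bibitem{Tit} E. C. Titchmarsh, \emph{The Theory of the Riemann Zeta-Function}, 2nd ed., Oxford University Press, 1986.

\bibitem{Usp} J. V. Uspensky, \emph{Introduction to Mathematical Probability}, McGraw-Hill, 1937.

\end{thebibliography}

\end{document}
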